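\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{\textbf{Poisson Switching Games with Three or More Regimes:\\
Large Payoff Shocks Restore Uniqueness, Small Ones Need Not}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies a continuum of players who switch among $d$ regimes at independent Poisson times, with constant switching costs and no profitable round trip between two regimes. The running profit of each regime is a Lipschitz function of the population distribution plus a Brownian shock. The shocks are independent across regimes and common to all players. No monotonicity, complementarity or potential structure is assumed, and equilibria may use public randomization. We show that the equilibrium is unique when a dimensionless ratio $\Theta$ of interaction and costs to volatility is at most $c_0/\sqrt{\log d}$, with $c_0$ absolute. For every $d\ge3$ some bound on $\Theta$ is necessary: an open set of games has two equilibria for all small volatilities, from an open set of initial states. For $d=2$ no bound is needed.
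\end{abstract}

\section{Introduction}

In an optimal switching problem with Poisson intervention times, a player may change her regime only when an exogenous clock rings. Liang and Wei \cite{LW}, extending the stopping model of Dupuis and Wang \cite{DW}, characterized the value by an infinite horizon backward stochastic differential equation (BSDE) system, and described the switching regions for two regimes. One motivation for such models comes from debt runs (see \cite{HX,LLW}), where many players solve the problem at once and the profit of each depends on what the others do. The switching regions then depend on beliefs, and they are determined by the data only if the equilibrium is unique. In this paper, we ask when random shocks to the profits guarantee this.

Without shocks, games with Poisson revision times often have several equilibria (see Matsui and Matsuyama \cite{MM}). Frankel and Pauzner \cite{FP} and Burdzy, Frankel and Pauzner \cite{BFP} discovered that arbitrarily small shocks remove the multiplicity, provided that there are two actions, that they are strategic complements, and that each is dominant for extreme values of the shock. Frankel and Burdzy \cite{FB} added a costly choice of the revision rate. We refer to Guimaraes et al \cite{GMP} for a survey. These proofs iterate best responses from the dominance regions, so they rely on an order structure.

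The same question is known in mean field games as restoration of uniqueness by common noise. Foguen Tchuendom \cite{FT}, Delarue \cite{D} and, for finite state spaces, Bayraktar et al \cite{BCCD} obtained uniqueness from a noise that moves the population distribution itself. A noise that enters only through the profits gives no diffusion in the distribution variable. For noise of this kind, Bertucci and Meynard \cite{BM} proved well-posedness of the master equation for Lipschitz coefficients, either in short time or under monotonicity. Recent work on Poisson constraints gives least and greatest equilibria for a common clock \cite{PDO}, and a unique stationary equilibrium of a scalar singular control game \cite{FLRS}, again by monotone methods.

We allow any number $d$ of regimes and any Lipschitz interaction, and we give every regime its own Brownian shock. Let $\lambda$ be the intensity, $r$ the discount rate, $\sigma$ the volatility, $L$ the Lipschitz constant of the interaction, and $|g|$ the largest absolute switching cost. The relevant parameter is
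\begin{equation}\label{Theta}
\Theta=\frac{\lambda\,\big(L+(r+\lambda)|g|\big)}{\sigma\sqrt{r+\lambda}}.
\end{equation}

Our first result is that the equilibrium is unique if $\Theta\sqrt{\log d}$ is below an absolute constant (see Theorem \ref{large}). Best responses are discontinuous, so this is not a perturbation of a deterministic statement. When $\sigma=0$, uniqueness can fail for every $L>0$.

Our second result is that the Frankel--Pauzner phenomenon fails for every $d\ge3$ (see Theorem \ref{small}). This happens although the noise is nondegenerate and every regime has a dominance region, and it survives all small perturbations of the game. The idea is that the later choices of the population can test the value of the shock. Two nested tests make the value of one regime relative to another attain a local maximum as a function of the shock. Contagion from the dominance regions then stops at the valley around this maximum.

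Our third result shows that three regimes are needed for this. With two regimes the equilibrium is unique for all $\Theta$, with switching costs and without complementarity (see Theorem \ref{two}). Hence the critical value of $\Theta$ is positive for all $d$, and is finite if and only if $d\ge 3$.

The paper is organized as follows. Section 2 contains the model, the main results and two preliminary lemmas. The three theorems are proved in Sections 3, 4 and 5. Two existence proofs are given in the Appendix.

\section{The Switching Game}

Let $W$ be a $d$-dimensional Brownian motion, $d\ge2$, on a filtered probability space $(\Omega,\mathcal F,\{\mathcal F_t\},\PP)$ satisfying the usual conditions. The filtration is the public information, and may be larger than that of $W$. We write $\E_t=\E[\,\cdot\,|\mathcal F_t]$ and
$$X_t=x+\sigma W_t .$$
Let $\Delta$ be the set of probability vectors in $\R^d$, with vertices $e_1,\dots,e_d$. We denote the maximum norm by $|\cdot|$, and the $\ell^1$ and Euclidean norms by $|\cdot|_1$ and $|\cdot|_2$. For $u\in\R^d$, $\max u$ is the largest coordinate, and $\gap(u)$ is its excess over the second largest.

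A player in regime $i$ earns $X^i_t+\varphi^i(m_t)$ per unit of time, where $m_t\in\Delta$ is the distribution of the population. At the arrival times of her own independent Poisson process she may move to any regime $j$ at cost $g^{ij}$. She maximizes her expected profit net of costs, discounted at rate $r$. The following assumption is in force throughout.

\begin{assumption}\label{A}
The constants $\lambda,r,\sigma$ are positive. The interaction $\varphi:\Delta\to\R^d$ satisfies $|\varphi(m)-\varphi(m')|\le L|m-m'|_1$. The costs are constants with $g^{ii}=0$ and $g^{ij}+g^{ji}\ge0$.
\end{assumption}

We set $\rho=r+\lambda$, $|g|=\max_{i,j}|g^{ij}|$, $c^i=\rho(g^{i1},\dots,g^{id})$ and $|c|=\rho|g|$.

\subsection{Infinite Horizon BSDE System}

A \emph{flow} is a process $m$ with deterministic $m_0\in\Delta$ and
\begin{equation}\label{flow}
\dot m_t=\lambda(a_t-m_t),
\end{equation}
where $a$ is progressively measurable and valued in $\Delta$. Here $a_t$ is the distribution of the regimes chosen by the players whose clocks ring at time $t$. We say that regime $j$ is \emph{chosen} if $a_t^j>0$.

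Given a flow, each player faces the problem of \cite[Section 2]{LW}. Conditioning on her next arrival time gives the BSDE system for her values in the integral form
$$V^i_t=\E_t\int_t^\infty e^{-\rho(s-t)}\Big[X^i_s+\varphi^i(m_s)+\lambda\max_j(V_s^j-g^{ij})\Big]ds ,$$
and she acts optimally when she moves from $i$ to a maximizer of $V^j-g^{ij}$ at every arrival time. Only differences of values matter, so we remove a common term. Put
$$k^i(u)=\frac\lambda\rho\big(\max(u-c^i)-\max u\big),$$
and consider
\begin{equation}\label{Y}
Y_t=\E_t\int_t^\infty\rho e^{-\rho(s-t)}\big[\varphi(m_s)+k(X_s+Y_s)\big]ds .
\end{equation}
The map $k$ is bounded, and is a contraction with constant $\lambda/\rho$ for the seminorm $\max_{i,j}|u^i-u^j|$. So (\ref{Y}) has a unique bounded solution, which we take c\`adl\`ag. The resolvent identity gives
$$\rho V_t^i=X^i_t+Y^i_t+\lambda\E_t\int_t^\infty e^{-r(s-t)}\max(X_s+Y_s)\,ds.$$
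The optimal choices of the population are therefore described by
$$A(m,u)=\Big\{\sum_i m^i\alpha^i:\ \alpha^i\in\Delta\text{ is supported on the maximizers of }u-c^i\Big\}.$$

An \emph{equilibrium} from $(x,m_0)$ consists of a filtered probability space with a Brownian motion as above, a flow $m$, and the solution $Y$ of (\ref{Y}), such that
\begin{equation}\label{eq}
a_t\in A(m_t,X_t+Y_t)\qquad dt\otimes d\PP\text{-a.e.}
\end{equation}
Only (\ref{flow})--(\ref{eq}) are used below. We say that the game \emph{has a unique equilibrium} if, from every initial state, an equilibrium exists and $m$ is the same non-anticipative functional of $W$ in all equilibria.

We need an existence result which allows some choices to be imposed. Its proof is in the Appendix.

\begin{proposition}\label{exist}
Let $\mathcal A(x,m,y)$ be a correspondence with closed graph and nonempty convex values in $\Delta$, and let $\tau$ be a bounded stopping time of $W$. From every initial state there is, on some filtered probability space, a solution of (\ref{flow}) and (\ref{Y}) with $a=e_1$ on $[0,\tau)$ and $a\in\mathcal A(X,m,Y)$ a.e.\ on $[\tau,\infty)$. In particular, an equilibrium exists.
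\end{proposition}

\subsection{Uniqueness and Multiplicity: Main Results}

\begin{theorem}\label{large}
There is an absolute constant $c_0>0$ with the following property. Suppose that Assumption \ref{A} holds and $\Theta\sqrt{\log d}\le c_0$. Then the game has a unique equilibrium. Moreover, $Y_t=y(X_t,m_t)$ for a function $y$ satisfying
\begin{equation}\label{lip}
|y(x,m)-y(x',m')|\le\tfrac14|x-x'|+2(L+|c|)\,|m-m'|_1 .
\end{equation}
\end{theorem}

In particular, the region where a player switches from $i$ to $j$ is preserved when $x^j$ is raised.

\begin{theorem}\label{small}
For every $d\ge3$ and $\lambda>0$ there exist $r>0$, a Lipschitz function $\varphi_*$, a nonempty open set $\mathcal N\subset\R^d\times\Delta$ and $\varepsilon_0>0$ with the following property. Suppose that Assumption \ref{A} holds and
$$\sigma+|g|+\sup|\varphi-\varphi_*|<\varepsilon_0 .$$
Then there are two equilibria from every state in $\mathcal N$. In the first, only regime $1$ is chosen during an initial period of a.s.\ positive length. In the second, only regime $2$ is chosen during such a period.
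\end{theorem}

Since the perturbation is measured uniformly, $\varphi$ may be taken polynomial. The costs may be zero, or positive as in \cite{LW}. We do not claim that these two equilibria are adapted to the filtration of $W$.

\begin{theorem}\label{two}
Suppose that Assumption \ref{A} holds and $d=2$. Then the game has a unique equilibrium. There are Lipschitz functions $\xi_-\le\xi_+$ on $\Delta$ such that switching from $1$ to $2$ is optimal exactly when $X^2_t-X^1_t\ge\xi_+(m_t)$, and switching from $2$ to $1$ is optimal exactly when $X^2_t-X^1_t\le\xi_-(m_t)$.
\end{theorem}

\begin{corollary}
Let $\Theta_d$ be the infimum of $\Theta$ over the games with $d$ regimes that satisfy Assumption \ref{A} and do not have a unique equilibrium. Then
$$\Theta_2=\infty,\qquad\text{and}\qquad c_0/\sqrt{\log d}\le\Theta_d<\infty\quad\text{for }d\ge3 .$$
\end{corollary}

We do not determine the order of $\Theta_d$ for large $d$.

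The noise cannot be dispensed with in Theorems \ref{large} and \ref{two}. If $\sigma=0$, $g=0$, $\varphi(m)=Lm$, $x=0$ and $m_0$ is uniform, then $a\equiv e_i$ is an equilibrium for each $i$.

\subsection{The Time Spent near Indifference}

For $\beta>0$, define
$$f_\beta(u)=\beta^{-1}\log\sum_je^{\beta u^j},\qquad p_\beta=\nabla f_\beta,\qquad q_\beta=\beta\sum_{j\ne l}p_\beta^jp_\beta^l .$$
Since $(Dp_\beta z)^j=\beta p_\beta^j\sum_lp_\beta^l(z^j-z^l)$ and $q_\beta\ge\beta(1-\max p_\beta)$, we have
\begin{equation}\label{soft}
|Dp_\beta(u)z|_1\le2q_\beta(u)|z|,\qquad \one_{\{\gap(u)\le\varepsilon\}}\le4\varepsilon\, q_{1/\varepsilon}(u).
\end{equation}
The next lemma is a version for It\^o processes of the anti-concentration inequalities for Gaussian maxima in \cite{Naz,CCK}.

\begin{lemma}\label{occ}
Let $dU=\mu\,dt+Z\,dW$ in $\R^d$, where $|\mu|\le M$ and the rows of $Z$ satisfy $|Z^j|_2\le S$ and $|Z^j-Z^l|_2\ge s_0>0$ for $j\ne l$. Let $b^1,\dots,b^d\in\R^d$, and let $\nu$ be an adapted Lipschitz process in $\Delta$ with $|\dot\nu|_1\max_i|b^i|\le M$. Then for all $\beta,h>0$ and finite stopping times $\tau$,
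$$\E_\tau\int_\tau^{\tau+h}\sum_i\nu^i_tq_\beta(U_t-b^i)\,dt\le \frac C{s_0^2}\Big(S\sqrt{h\log d}+Mh\Big),$$
where $C$ is absolute.
\end{lemma}

\begin{proof}
Apply It\^o's formula to $\sum_i\nu^if_\beta(U-b^i)$. The second order term of $f_\beta$ is
$$\frac\beta4\sum_{j,l}p^j_\beta p^l_\beta|Z^j-Z^l|_2^2\ge \frac{s_0^2}4q_\beta.$$
The other drift terms are bounded by $2M$, because $\sum_i\dot\nu^i=0$ and $f_\beta$ is $1$-Lipschitz for $|\cdot|$. For the same reason, the increment of the process is at most $|U_{\tau+h}-U_\tau|+Mh$. Finally, each martingale $\int Z^jdW$ is sub-Gaussian, so $\E_\tau|U_{\tau+h}-U_\tau|\le Mh+S\sqrt{2h\log 2d}$.
\end{proof}

The next lemma says that a regular value function leaves no freedom in the forward equation. A scalar equation of this type was studied in \cite{BFP0}.

\begin{lemma}\label{forward}
Let $u(t,x,m)$ be $K$-Lipschitz in $m$. Suppose that for every flow, $U_t=u(t,X_t,m_t)$ satisfies the hypotheses of Lemma \ref{occ} with some constants. Then all flows with $a_t\in A(m_t,U_t)$ and a given initial state are the same non-anticipative functional of $W$.
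\end{lemma}

\begin{proof}
Take two such flows on one space, and let $D=|m-m'|_1$. Write $a=\sum_i m^i\alpha^i$ and $a'=\sum_i m'^i\alpha'^i$. Then
\begin{equation}\label{contr}
\dot D\le\lambda(|a-a'|_1-D)\le\lambda\sum_im^i|\alpha^i-\alpha'^i|_1 .
\end{equation}
Moreover $\alpha^i=\alpha'^i$ unless $\gap(U-c^i)\le2KD$. Let $\tau_\varepsilon$ be the first time that $D=\varepsilon$. By Lemma \ref{occ} and (\ref{soft}), on $\{\tau_\varepsilon<\infty\}$ and for $h\le1$,
$$\varepsilon\,\PP(\tau_{2\varepsilon}\le\tau_\varepsilon+h\,|\,\mathcal F_{\tau_\varepsilon})\le C\varepsilon\sqrt h .$$
Fix $h$ with $C\sqrt h\le\frac12$. If $\tau_\varepsilon\le T$, then at most $T/h$ of the $n$ doublings from $2^{-n}\varepsilon$ to $\varepsilon$ last longer than $h$. Each of them does so with conditional probability at least $\frac12$. Letting $n\uparrow\infty$ gives $\PP(\tau_\varepsilon\le T)=0$, so $m=m'$.

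Two solutions on different spaces can be placed on one space, conditionally independent given $W$. The Yamada--Watanabe argument then concludes the proof (see \cite{Kurtz}).
\end{proof}

\section{Large Shocks: Proof of Theorem \ref{large}}

Multiply time by $\rho$ and profits by $\sqrt\rho/\sigma$. This leaves $\Theta$ unchanged, and reduces the problem to
$$\rho=\sigma=1,\qquad\lambda<1,\qquad\Theta=\lambda(L+|c|).$$
Put $K=2(L+|c|)$ and $N=\sqrt{\log d}$, so that $\lambda K=2\Theta$. We may assume $0<\Theta\le1$, since $Y$ is constant when $\Theta=0$. In this section $C$ denotes absolute constants.

Let $P_h$ be the Brownian semigroup acting in $x$. Let $\mathcal C$ be the set of functions $y:\R^d\times\Delta\to\R^d$ which satisfy (\ref{lip}) and
$$|y-\varphi|\le2\Theta,\qquad |P_hy-y|\le7\Theta h\quad\text{for }h>0 .$$
It contains $\varphi$, is convex, and is compact for locally uniform convergence.

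For $y\in\mathcal C$ and any flow, $U=X+y(X,m)$ satisfies the hypotheses of Lemma \ref{occ} with $M=11\Theta$, $S=\frac54$ and $s_0=\frac12$. For smooth $y$ this follows from It\^o's formula, which gives $|\mu|\le7\Theta+2\lambda K$ and $|Z^j-e_j|_1\le\frac14$. In general we mollify $y$ and take weak limits of $\mu$ and $Z$, which preserves both bounds. Hence
\begin{equation}\label{Q}
\E_\tau\int_\tau^{\tau+1}Q_t\,dt\le CN
\end{equation}
for every $\beta$, whenever $Q=\sum_im^iq_\beta(U-c^i)$ or $Q=q_\beta(U-b)$ with $b\in\R^d$.

We first solve a smoothed game. Set
$$A_\beta(m,u)=\sum_im^ip_\beta(u-c^i),\qquad k^i_\beta(u)=\lambda\big(f_\beta(u-c^i)-f_\beta(u)\big).$$
Given $y\in\mathcal C$, solve (\ref{flow}) from $(x,m)$ with $a=A_\beta(m,U)$. This is a Lipschitz ODE for each path of $X$. Define
$$\mathcal Ty(x,m)=\E\int_0^\infty e^{-s}\big[\varphi(m_s)+k_\beta(U_s)\big]ds .$$

\begin{lemma}
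If $c_0$ is small enough, then for every $\beta$ the map $\mathcal T$ has a fixed point $y_\beta\in\mathcal C$.
\end{lemma}

\begin{proof}
Since $|m_s-m|_1\le2\lambda s$ and $|k_\beta|\le\lambda|c|$, we have $|\mathcal Ty-\varphi|\le2\Theta$.

To prove (\ref{lip}), start from $(x,m)$ and $(x',m')$ with the same $W$, and put
$$D_s=\tfrac54|x-x'|+K|m_s-m_s'|_1\ \ge\ |U_s-U_s'| .$$
Let $Q=\sum_im^iq_\beta(U-c^i)$ and $Q^i=\int_0^1q_\beta(U-\theta c^i)\,d\theta$. By (\ref{contr}) and (\ref{soft}),
$$\dot D_s\le4\Theta Q_sD_s+O(D_s^2),\qquad |k^i_\beta(U_s)-k^i_\beta(U'_s)|\le2\Theta Q^i_sD_s+O(D^2_s),$$
where the implied constants are deterministic and may depend on $\beta$. Thus, on any interval $[0,T]$,
$$D_s\le D_0\mathcal E_s+o(D_0)\quad\text{as }D_0\downarrow0,\qquad\text{where }\ \mathcal E_s=\exp\Big(4\Theta\int_0^sQ_t\,dt\Big).$$
By (\ref{Q}) and Khasminskii's lemma, for integers $n\ge1$,
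$$\E\,\mathcal E_n^2\le(1-C\Theta N)^{-n},\qquad\E\Big(\int_{n-1}^nQ^i_s\,ds\Big)^2\le CN^2.$$
For small $c_0$, summing over $n$ gives
$$\E\int_0^\infty e^{-s}(\mathcal E_s-1)\,ds\le C\Theta N,\qquad\E\int_0^\infty e^{-s}\mathcal E_sQ^i_s\,ds\le CN .$$
Also $L|m_s-m_s'|_1\le\frac12\big(K|m-m'|_1+D_s-D_0\big)$. So if the integral defining $\mathcal Ty$ is truncated at $T$, each coordinate changes between the two initial states by at most
$$\tfrac12K|m-m'|_1+C\Theta ND_0+o(D_0).$$
For small $c_0$, the truncated function therefore satisfies (\ref{lip}) infinitesimally, and hence globally. Now let $T\uparrow\infty$.

The Markov property gives
\begin{equation}\label{dpp}
\mathcal Ty(x,m)=\E\Big[\int_0^he^{-s}\big[\varphi(m_s)+k_\beta(U_s)\big]ds+e^{-h}\mathcal Ty(X_h,m_h)\Big].
\end{equation}
By the two bounds already proved, $|P_h\mathcal Ty-\mathcal Ty|\le(2\Theta+\Theta+2\lambda K)h+O(h^2)$ uniformly. Subdividing $h$ removes the last term, so $\mathcal Ty\in\mathcal C$. The map $\mathcal T$ is continuous by ODE stability and dominated convergence. The Schauder--Tychonoff theorem applies.
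\end{proof}

We are now ready to prove Theorem \ref{large}. Take any equilibrium, let $U=X+y_\beta(X,m)$, and let
$$\epsilon=\sup_{t\ge0}\big\|Y_t-y_\beta(X_t,m_t)\big\|_{L^\infty}<\infty.$$
Restart the smoothed flow from $(X_t,m_t)$. After time $h$ it differs from $m$ by at most
$$\lambda\int_t^{t+h}|a_s-A_\beta(m_s,U_s)|_1ds+O(h^2).$$
Applying (\ref{dpp}) along a partition whose mesh tends to zero, we obtain
\begin{align}
&\Big|y_\beta(X_t,m_t)-\E_t\int_t^\infty e^{-(s-t)}\big[\varphi(m_s)+k_\beta(U_s)\big]ds\Big|\nonumber\\
&\qquad\le2\Theta\,\E_t\int_t^\infty e^{-(s-t)}|a_s-A_\beta(m_s,U_s)|_1\,ds .\label{duh}
\end{align}
By (\ref{eq}), for any $\eta>0$,
$$|a-A_\beta(m,U)|_1\le2\sum_im^i\one_{\{\gap(U-c^i)\le2\epsilon+\eta\}}+2de^{-\beta\eta}.$$
If $\gap(U)>2\epsilon+2|c|$, then all the maxima defining $k(U)$ and $k(X+Y)$ are attained at one index, and these two vectors coincide. Therefore
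$$|k(X+Y)-k_\beta(U)|\le2\lambda\min\{\epsilon,|c|\}\,\one_{\{\gap(U)\le2\epsilon+2|c|\}}+\beta^{-1}\log d .$$
Compare (\ref{duh}) with (\ref{Y}), and estimate the indicators by (\ref{soft}) and (\ref{Q}). Since $\min\{\epsilon,|c|\}(\epsilon+|c|)\le2\epsilon|c|$, we get
$$\epsilon\le C\Theta N(\epsilon+\eta)+4de^{-\beta\eta}+\beta^{-1}\log d .$$
For small $c_0$, it follows that $\epsilon\to0$ as $\beta\uparrow\infty$.

Let $y\in\mathcal C$ be a limit point of $(y_\beta)$. We have shown that $Y_t=y(X_t,m_t)$ in every equilibrium. Lemma \ref{forward} and Proposition \ref{exist} complete the proof.

\section{Small Shocks: Proof of Theorem \ref{small}}

By a change of time scale we take $\lambda=1$. The population will pass through three phases. In phase $0$ it chooses between regimes $1$ and $2$, and this is the choice that will be indeterminate. In phase $1$ it chooses between $3$ and $2,4,\dots,d$, and not choosing $3$ rewards regime $1$. In phase $2$ it chooses between $3$ and $1$, and choosing $3$ rewards regime $2$. Each reward goes to a regime which is not a candidate in that phase. So it affects only the earlier choices.

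The construction was suggested in part by the blow-up of Burgers' equation with transverse viscosity in \cite{CGM}, but uses no result of that paper.

\subsection{Construction of the Game}

For $i=1,2,3$, define the clock $z_i=-\log(3m^i)\in[-\log3,\infty]$. Along any flow $\dot z_i=1-a^i/m^i\le1$, with equality when $i$ is not chosen.

Fix smooth nondecreasing functions $\gamma_0,\gamma,\kappa$ such that
\begin{itemize}
\item $\gamma_0=\frac12$ on $(-\infty,1]$, and $\gamma_0=1$ on $[2,\infty]$;
\item $\gamma=0$ on $(-\infty,7]$, $\gamma=\frac12$ on $[8,9]$, and $\gamma=1$ on $[10,\infty]$;
\item $\kappa=0$ on $(-\infty,6]$, and $\kappa=1$ on $[7,\infty]$.
\end{itemize}
Fix also a smooth $\chi$ supported in $(8,9)$, with $0\le\chi\le2$ and $\int\chi=1$. Define
\begin{align*}
\Gamma_0&=(1-\gamma_0)e_1+\gamma_0e_2&&\text{as a function of }z_3,\\
\Gamma_1&=(1-\gamma)e_2+\gamma e_3+2\gamma(1-\gamma)\textstyle\sum_{j\ge4}e_j&&\text{as a function of }z_1,\\
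\Gamma_2&=(1-\gamma)e_3+\gamma e_1&&\text{as a function of }z_2 .
\end{align*}
We glue three functions on $\Delta$ by
$$[F_0,F_1,F_2]=(1-\kappa(z_2))\big((1-\kappa(z_1))F_0+\kappa(z_1)F_1\big)+\kappa(z_2)F_2 .$$
Put $\Psi=[\Gamma_0,\Gamma_1,\Gamma_2]$ and $\tilde\chi=((\rho+1)\chi-\chi')/\rho$. Let
$$\zeta=\Big|\frac{m^1}{m^3}-1\Big|+\sum_{j\ge4}\frac{m^j}{m^3},\qquad
h_0=\varepsilon_3\,\chi(z_3+6)(1-\zeta)^+-\varepsilon_4\big(1-\gamma_0(z_3)\big).$$
The interaction is the Lipschitz function
\begin{equation}\label{phistar}
\varphi_*=\Psi-\frac1\rho[\Gamma_0',\Gamma_1',\Gamma_2']+\big[h_0e_2,\ \varepsilon_1\tilde\chi(z_1)(1-m^3)e_1,\ \varepsilon_2\tilde\chi(z_2)m^3e_2\big].
\end{equation}
To specify the constants, let $2p_0>0$ be the probability that a real standard Brownian motion stays below $s/16-24$ for all $s\ge1$. Set
$$\theta=e^{-25\rho},\quad\varepsilon_1=\frac1\rho,\quad\varepsilon_2=\frac{\theta\varepsilon_1}2,\quad\delta=\frac{\theta^2\varepsilon_2}{10},\quad\varepsilon_3=\frac\delta8,\quad\varepsilon_4=\frac{\theta p_0\varepsilon_3}{10}.$$

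From now on, $o(1)$ denotes a quantity bounded in absolute value by a deterministic number which tends to zero with $\varepsilon_0$. This number depends only on $d$, $\rho$ and the functions fixed above. Note that $\varphi+k=\varphi_*+o(1)$. Under (\ref{eq}), a chosen regime maximizes $U=X+Y$ up to $o(1)$.

Since $|\varphi_*-\Psi|\le C/\rho$ and $\Psi$ is Lipschitz, every flow satisfies $|Y_t-\Psi(m_t)|\le C/\rho+o(1)$, with $C$ independent of $\rho$. Fix $\rho\ge3$ so that this is at most $\frac1{20}$ for small $\varepsilon_0$, and let $r=\rho-1$.

For $x\in\R^d$, write $u=x^1-x^3$ and $v=x^2-x^3$. Define
\begin{align*}
\mathcal B_\delta&=\{x:\ |u|<\delta,\ |v|<\delta,\ x^j-x^3<\delta\text{ for }j\ge4\},\\
\mathcal D&=\{m:\ -\tfrac18\le z_3\le2,\ \ z_1\le z_3+1,\ \ z_2\le z_3+1\}.
\end{align*}

\subsection{A Local Maximum of the Value Difference}

In this subsection we consider a solution of (\ref{flow}) and (\ref{Y}), and a bounded stopping time $t$, such that for a.e.\ $s\ge t$,
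\begin{equation}\label{obey}
a_s\in A(m_s,U_s)\ \text{ if }m_s\notin\mathcal D,\qquad a_s\in\conv\big(A(m_s,U_s)\cup\{e_2\}\big)\ \text{ if }m_s\in\mathcal D .
\end{equation}
We work on the event $\{X_t\in\overline{\mathcal B}_\delta,\ m_t\in\mathcal D\}$. The letters $x,u,v$ refer to $X_t$.

While $X\in\mathcal B_{3\delta}$, a regime $j$ with $\Psi^j=0$ is not chosen if one of $\Psi^1,\Psi^2,\Psi^3$ is at least $\frac12$. So, as long as $X\in\mathcal B_{3\delta}$, the flow has the following itinerary.
\begin{enumerate}
\item[0.] Until $z_3=2$, only regimes $1$ and $2$ are chosen, and $m$ stays in $\mathcal D$. Then only $2$ is chosen until $z_1=7$. Throughout, $\dot z_3=1$, $z_1\le z_3+1$ and $z_2\le3$.
\item[1.] While $z_1$ runs from $7$ to $10$, regime $1$ is not chosen. So $\dot z_1=1$ and $z_2\le6$. Then only $3$ is chosen until $z_2=7$.
\item[2.] While $z_2$ runs from $7$ to $10$, only $3$ and $1$ are chosen, so $\dot z_2=1$. Afterwards only $1$ is chosen.
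\end{enumerate}
The clock $z_1$ does not reach $8$ before time $t+5$, and $z_2$ reaches $10$ before time $t+25$.

Define $H$ and $R$ by
\begin{equation}\label{HR}
H=\E_t\int_t^{t+3-z_3(m_t)}\rho e^{-\rho(s-t)}h_0(m_s)\,ds,\qquad Y^2_t-Y^1_t=2\gamma_0(z_3(m_t))-1+H+R .
\end{equation}
Thus $R$ is the contribution of phases $1$ and $2$.

\begin{lemma}\label{key}
For every $\vartheta\in[\theta,1]$,
\begin{enumerate}
\item[(i)] $v-u+\vartheta R\le o(1)$;
\item[(ii)] $v-u+\vartheta R\le-\delta/2+o(1)$ if $x\in\partial\mathcal B_\delta$;
\item[(iii)] $R=o(1)$ if $u\ge\varepsilon_4/2$, $v\le-\varepsilon_4/2$, and $x^j-x^3\le-\varepsilon_4/2$ for $j\ge4$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathcal S$ be the event that $|X_s-X_t|\le\sqrt\sigma$ for $t\le s\le t+\sigma^{-1/2}$. It has conditional probability $1-o(1)$. The same holds for the analogous event started at any later time. So, at any point of the itinerary where $X$ is within $\sqrt\sigma$ of $X_t$, we may compute (\ref{Y}) along the rest of the itinerary, with an error $o(1)$.

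Along the itinerary, the glued functions coincide wherever two of them have positive weight. Hence $\frac d{ds}\Psi(m_s)=[\Gamma_0',\Gamma_1',\Gamma_2']$, and the first two terms of (\ref{phistar}) contribute $\Psi(m_s)$ to $Y_s$. During phase $2$,
$$\rho e^{-\rho s}\tilde\chi(z_2)m^3=e^{-\rho s}\chi(z_2)a^3-\frac d{ds}\big(e^{-\rho s}\chi(z_2)m^3\big).$$
The same identity holds during phase $1$, with $z_1$, $1-m^3$, $1-a^3$ in place of $z_2$, $m^3$, $a^3$.

Let $w^1_s$ be $\chi(z_1)$ during phase $1$, and let $w^2_s$ be $\chi(z_2)$ during phase $2$. Set both to zero at other times, and also once $X$ has moved by more than $\sqrt\sigma$. These weights are adapted. Their integrals are at most one, and equal one on $\mathcal S$. Put
$$\mathsf P=\varepsilon_1\int_t^\infty e^{-\rho(s-t)}w^1_s(1-a^3_s)\,ds,\qquad\mathsf B=\varepsilon_2\int_t^\infty e^{-\rho(s-t)}w^2_sa_s^3\,ds .$$
The identities above yield $R=\E_t[\mathsf B-\mathsf P]+o(1)$, and
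\begin{align}
U^1_s-U^3_s&=u+o(1)&&\text{if }w^2_s>0,\label{s2}\\
U^2_s-U^3_s&=v+e^{\rho(s-t)}\E_s\mathsf B+o(1)&&\text{if }w^1_s>0,\label{s1}\\
U^j_s-U^3_s&=x^j-x^3+o(1)&&\text{if }w^1_s>0,\ j\ge4.\label{sj}
\end{align}
At these times $m_s\notin\mathcal D$, so the choices are optimal.

Let $q=\E_t\int w^1_s(1-a_s^3)\,ds$. Then $\E_t\mathsf P\ge\theta\varepsilon_1q=2\varepsilon_2q$. If $w^1_sa^3_s>0$, then (\ref{s1}) and $s\ge t+5$ imply $\E_s\mathsf B\le v^-/2+o(1)$. Since $0\le\mathsf B\le\varepsilon_2$,
\begin{equation}\label{EB}
\E_t\mathsf B=\E_t\int w_s^1\,\E_s\mathsf B\,ds+o(1)\le\varepsilon_2q+v^-/2+o(1).
\end{equation}
It follows that
\begin{equation}\label{main}
v-u+\vartheta R\le v-u+v^-/2-\theta\varepsilon_2q+o(1).
\end{equation}

Let $\omega=o(1)$ exceed the errors in (\ref{s2})--(\ref{sj}) by $2|c|$. If $v>\omega$, or if $x^j-x^3>\omega$ for some $j\ge4$, then $3$ is not chosen when $w^1>0$, and $q=1-o(1)$. If $u<-\omega$, then only $3$ is chosen when $w^2>0$. Hence $\E_t\mathsf B\ge\theta\varepsilon_2-o(1)$, and (\ref{EB}) gives $q\ge\theta/2$. In all these cases, the right side of (\ref{main}) is at most $2\delta-5\delta+o(1)$.

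In the remaining case it is at most $-|u|-|v|/2+o(1)$, and $x\in\partial\mathcal B_\delta$ forces $|u|=\delta$ or $|v|=\delta$. This proves (i) and (ii).

Under the hypotheses of (iii), (\ref{s2}) gives $\mathsf B=0$. Then (\ref{s1}) and (\ref{sj}) give $\mathsf P=0$.
\end{proof}

The intuition behind Lemma \ref{key} is as follows. The reward $\mathsf P$ to regime $1$ is avoided only if $x^2\le x^3\le x^1$. When $x^2-x^1$ becomes positive, one of these inequalities fails, and the resulting reward outweighs the direct advantage of regime $2$.

\subsection{The Two Equilibria}

Let $m_*=(\frac13,\frac13,\frac13,0,\dots,0)$. Let $x_*$ have coordinates $x_*^1=\varepsilon_4$, $x_*^3=0$, and $-\varepsilon_4$ otherwise. With $\varrho=\varepsilon_4/4$, define
$$\psi(x,m)=\zeta+\frac{|x-x_*|_2^4}{\varrho^4}-\frac18\Big(z_3+\frac18\Big),\qquad\mathcal O=\{\psi<0,\ z_3<2\}.$$
The set $\mathcal O$ is open and contains $(x_*,m_*)$. On its closure, $|x-x_*|_2\le\varrho$, $z_3\ge-\frac18$ and $\zeta\le\frac{17}{64}$. Hence
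$$m^1/m^3\ge1-\zeta>e^{-1},\qquad m^2/m^3\ge3e^{-1/8}-2-\zeta>e^{-1}.$$
Thus $\overline{\mathcal O}\subset\mathcal B_\delta\times\mathcal D$. On $\overline{\mathcal O}$ the hypotheses of Lemma \ref{key}(iii) hold, and $v-u\ge-3\varepsilon_4$.

Choose a neighbourhood $\mathcal N\subset\mathcal O$ of $(x_*,m_*)$ so small that the flow with $a\equiv e_1$, started in $\mathcal N$, stays in $\mathcal D\cap\{z_3\le\frac34\}$ on $[0,\frac12]$ and has $m^1/m^3>2$ at time $\frac12$. This is possible because, from $m_*$, that ratio equals $3e^{1/2}-2$. Fix an initial state in $\mathcal N$.

\medskip\noindent\textbf{The equilibrium that starts with regime 1}

Let $\tau$ be the minimum of $\frac12$ and the exit time of $X$ from $\mathcal B_\delta$. Proposition \ref{exist} gives a solution with $a=e_1$ before $\tau$, which satisfies (\ref{eq}) after $\tau$. We apply Lemma \ref{key} at $\tau$, where $\gamma_0=\frac12$.

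If $X_\tau\in\partial\mathcal B_\delta$, we use (ii) and $H\le2\varepsilon_3=\delta/4$. Otherwise $\tau=\frac12$. The ratio $m^1/m^3$ does not decrease in phase $0$, so $\zeta>1$ for the rest of that phase. Hence
$$H\le-\tfrac12\varepsilon_4(1-e^{-\rho/4})+o(1)\le-\varepsilon_4/4+o(1),$$
and we use (i). In both cases, for all $\vartheta\in[\theta,1]$,
$$X^2_\tau-X^1_\tau+\vartheta(Y^2_\tau-Y^1_\tau)\le-\theta\varepsilon_4/4+o(1).$$
Before $\tau$ we have $\varphi_*^2-\varphi^1_*=-\varepsilon_4/2$. Since $X$ is a martingale, (\ref{Y}) gives, on $\{t<\tau\}$,
$$U^2_t-U^1_t\le\E_t\big[X^2_\tau-X^1_\tau+e^{-\rho(\tau-t)}(Y^2_\tau-Y^1_\tau)\big]+o(1)\le-\theta\varepsilon_4/4+o(1).$$
The regimes $j\ge3$ have $\Psi^j=0$ there, and are not optimal. So for small $\varepsilon_0$, $A(m_t,U_t)=\{e_1\}$ before $\tau$, and the solution is an equilibrium.

\medskip\noindent\textbf{The equilibrium that starts with regime 2}

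Apply Proposition \ref{exist} with $\tau=0$, taking $\mathcal A=\{e_2\}$ on $\mathcal O$, $\mathcal A=\conv(A\cup\{e_2\})$ on $\partial\mathcal O$, and $\mathcal A=A$ elsewhere. The solution satisfies (\ref{obey}). Fix $t>0$, and work on the event $\{(X_t,m_t)\in\overline{\mathcal O}\}$. We claim that, with conditional probability at least $p_0$, the itinerary is followed until $z_3=3$, with $\zeta\le\frac12$ throughout.

Write $(X_{t+s}-x_*)/\varrho=x_0+\bar\sigma B_s$, where $\bar\sigma=\sigma/\varrho$ and $B_s=W_{t+s}-W_t$. Almost surely $0<|x_0|_2\le1$. Set $h=16|x_0|_2^6\bar\sigma^2$ and $\tilde B=x_0\cdot B/|x_0|_2$. Then
\begin{equation}\label{taylor}
|x_0+\bar\sigma B_s|_2^4-|x_0|_2^4\le\sqrt h\,\tilde B_s+C\big(|x_0|_2^2\bar\sigma^2|B_s|_2^2+\bar\sigma^4|B_s|_2^4\big).
\end{equation}
By Brownian scaling, the event
$$E_1=\{\sqrt h\,\tilde B_s\le s/16-24h\ \text{ for all }s\ge h\}$$
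has conditional probability $2p_0$, whatever the value of $h$. Choose $\Lambda=\Lambda(d)$ such that
$$E_2=\{|B_s|_2\le\Lambda s^{5/12}\ \text{ for all }s\le4\}$$
has probability at least $1-p_0$.

On $E_2$, for small $\sigma$, $X$ stays in $\mathcal B_{3\delta}$ until time $t+4$. For $h\le s\le4$ we have $s^{5/6}\le sh^{-1/6}$. So the last term of (\ref{taylor}) is at most $C(\Lambda^2\bar\sigma^{5/3}+\Lambda^4\bar\sigma^4)s$, which is below $s/16$ for small $\sigma$. Therefore on $E_1\cap E_2$, for $s\ge h$ and until $z_3=2$,
$$\psi(X_{t+s},m_{t+s})\le\zeta(m_{t+s})-\zeta(m_t)-24h .$$
While $z_3\le2$, we have $\dot\zeta\le a^1/m^3\le23a^1$. Hence $\psi\le-h$ at $s=h$, unless $z_3$ has already reached $2$. In $\mathcal O$ only regime $2$ is chosen and $\zeta$ is constant, so $\psi\le-h$ persists until $z_3=2$. From then until $z_3=3$, $\zeta$ is again constant. Thus $\zeta\le\frac{17}{64}+23h\le\frac12$, which proves the claim.

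The claim gives $H\ge\theta p_0\varepsilon_3/2-\varepsilon_4=4\varepsilon_4$. By (\ref{HR}) and Lemma \ref{key}(iii),
$$U^2_t-U^1_t\ge-3\varepsilon_4+4\varepsilon_4-o(1).$$
For small $\varepsilon_0$, we conclude that $A(m_t,U_t)=\{e_2\}$ whenever $(X_t,m_t)\in\overline{\mathcal O}$. So this solution also satisfies (\ref{eq}). In it, only regime $2$ is chosen until the first exit from $\mathcal O$. Theorem \ref{small} is proved.

\section{The Switching Regions for Two Regimes: Proof of Theorem \ref{two}}

As in \cite[Section 3]{LW}, we consider the difference of the two values. After rescaling, $\rho=1$, $\lambda<1$, and $\xi=X^2-X^1$ is a standard Brownian motion. Put
$$G=\xi+Y^2-Y^1,\qquad n=m^2,\qquad c_-=-g^{21}\le c_+=g^{12}.$$
Let $\pi$ be the projection onto $[c_-,c_+]$, and let $J(u)=u-\lambda\pi(u)$. The slopes of $J$ lie in $[1-\lambda,1]$. Write $f=\varphi^2-\varphi^1$ as a function of $n$, with Lipschitz constant $\ell$. Since $k^2-k^1=\lambda\pi(G)$, an equilibrium satisfies
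$$dG=\big(J(G)-\xi-f(n)\big)dt+d(\text{martingale}).$$
Whenever $G\ne c_\pm$, it also satisfies
$$\dot n=B(n,G),\qquad\text{where }\ B(n,u)=\lambda(1-n)\one_{\{u>c_+\}}-\lambda n\one_{\{u<c_-\}} .$$
The following proposition is proved in the Appendix.

\begin{proposition}\label{field}
There are constants $0<C_1\le C_2$ and a continuous function $w(t,\xi,n)$, $t\ge0$, such that $w-\xi$ is bounded, $C_1\le w_\xi\le C_2$ and $|w_n|\le C_2$. For every flow, every $t_0\ge0$ and every $s\in\R$, the process $\widehat G_t=w(t_0+t,\xi_t+s,n_t)$ satisfies
\begin{equation}\label{chain}
d\widehat G=\big[Q\,(\dot n-B(n,\widehat G))+J(\widehat G)-\xi-s-f(n)\big]dt+Z\,d\xi
\end{equation}
for some processes with $|Q|\le C_2$ and $C_1\le Z\le C_2$.
\end{proposition}

We now use the translation idea of \cite{FP}. We translate $w$, rather than an extremal equilibrium, and so need no complementarity.

Take any equilibrium. Let $s$ be the least nonnegative number such that $G_t\le\widehat G_t$ for all $t$, a.s. It is finite because $G-\xi$ and $w-\xi$ are bounded. Suppose that $s>0$, and let $D=\widehat G-G\ge0$.

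The drift in (\ref{chain}) is bounded. Lemma \ref{occ} for the process $(0,\widehat G)$, together with (\ref{soft}), gives
$$\E_t\int_t^{t+h}\one_{\{|\widehat G-c_\pm|\le\eta\}}\,dt'\le C\eta\sqrt h\qquad\text{for }h\le1,\ \eta>0.$$
When $D\le\eta$, we have $J(\widehat G)-J(G)\le\eta$. We then also have $\dot n=B(n,\widehat G)$, unless $\widehat G$ is within $\eta$ of $c_-$ or $c_+$.

Fix an event $E\in\mathcal F_t$ of positive probability, and let $p(h')=\PP(D_{t+h'}>\eta\,|\,E)$. The Meyer--It\^o formula for the concave function $\min\{D,\eta\}$ yields
$$\E[D_t\,|\,E]\ge\eta\, p(h')+(s-\eta)\int_0^{h'}(1-p)-C\eta\sqrt h\qquad\text{for }0\le h'\le h .$$
Choose $h\le1$ with $C\sqrt h\le\frac14$, and set $\eta=sh/2$. If $p(h')\ge\frac12$ for some $h'\le h$, the right side is at least $\eta/4$. Otherwise, at $h'=h$ it is at least $sh/4-\eta/4=\eta/4$. Hence $D_t\ge\eta/4$ a.s.\ for every $t$. As $w_\xi\le C_2$, this contradicts the minimality of $s$.

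So $s=0$. The symmetric argument gives the reverse inequality, and therefore $G_t=w(t_0+t,\xi_t,n_t)$ in every equilibrium. Lemma \ref{forward} and Proposition \ref{exist} show that the game has a unique equilibrium.

Since $t_0$ and the initial state are arbitrary, $w$ does not depend on time for $n\in[0,1]$. The equations $w(\xi_\pm,n)=c_\pm$ define the two thresholds, which are Lipschitz in $n$ with constant $C_2/C_1$. Theorem \ref{two} is proved.

\appendix
\section{Appendix}

\subsection{Proof of Proposition \ref{exist}}

We discretize the common noise, as in Carmona et al \cite{CDL}. Fix $n$, and let $t_l=l/n$ for $0\le l\le n^2$. Choose increasing finite $\sigma$-fields $\mathcal G_l\subset\mathcal F^W_{t_l}$ containing $\{\tau\le t_l\}$, and $\mathcal G_l$-measurable variables $\hat X_l$ such that
$$\PP\big(\max_l|\hat X_l-X_{t_l}|>1/n\big)\le1/n.$$
Consider $(\mathcal G_l)$-adapted sequences $(a_l,Y_l)$ in $\Delta\times[-M,M]^d$, where $M=\sup|\varphi|+\sup|k|$. They form a compact convex set of finite dimension. Extend all sequences to step processes, constant after time $n$, and define $m$ by (\ref{flow}).

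Map $(a,Y)$ to the set of adapted $(a',Y')$ such that $a'_l=e_1$ on $\{\tau>t_l\}$, $a_l'\in\mathcal A(\hat X_l,m_{t_l},Y_l)$ otherwise, and
$$Y'_l=\E\Big[\int_{t_l}^\infty\rho e^{-\rho(s-t_l)}\big[\varphi(m_s)+k(\hat X_s+Y_s)\big]ds\,\Big|\,\mathcal G_l\Big].$$
Kakutani's theorem gives a fixed point $(a^n,Y^n)$, with flow $m^n$.

The flows are uniformly Lipschitz. The processes $Y^n$ are bounded, and $|\E[Y^n_{l+1}-Y^n_l|\mathcal G_l]|\le C/n$. By the criterion of Meyer and Zheng \cite{MZ}, bounded processes with locally bounded conditional variations have tight laws on the c\`adl\`ag paths, for convergence in Lebesgue measure. Pass to a subsequence and use Skorokhod's representation. Then $(W,\tau,\hat X,m^n,Y^n)$ converges a.s.\ to a limit $(W,\tau,X,m,Y)$, in which the law of $(W,\tau,X)$ is the original one.

Give the limit the usual augmentation of the filtration of $(W,m,Y)$, and test against bounded continuous functionals of the paths up to time $t$. The independence of the later increments of $W$ passes to the limit. So does the equation for $Y^n$, after averaging it over $[t,t+\varepsilon]$. Right-continuity then gives (\ref{Y}).

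Finally, along almost every path, $a^n$ converges weakly to $a=m+\dot m/\lambda$, and $Y^n$ converges in measure. The convergence theorem for differential inclusions with closed graph and convex values (see \cite[Section 1.4]{AC}) gives $a\in\mathcal A(X,m,Y)$ a.e.\ after $\tau$. Clearly $a=e_1$ before $\tau$.

\subsection{Proof of Proposition \ref{field}}

\noindent\textbf{Construction of $w$}

Extend $f$ and $B$ to $n\in\R$ by projecting $n$ onto $[0,1]$. Mollify $f$, $B$ and $\pi$ at scale $\nu\in(0,1]$, keeping the same notation. Then $|B|\le\lambda$ and $B_n\le0$. Consider
\begin{equation}\label{pde}
w_t+\tfrac12w_{\xi\xi}+\nu w_{nn}+B(n,w)w_n-J(w)+\xi+f(n)=0,\qquad w(1/\nu,\xi,n)=\xi .
\end{equation}
For $w-\xi$ this is a uniformly parabolic Cauchy problem with bounded smooth data. It has a smooth solution with bounded derivatives (see \cite[Chapter V, Theorem 8.1]{LSU}). The maximum principle gives $|w-\xi|\le M:=\sup|f|+\sup|\pi|$.

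Let $\mathcal P=\partial_t+\frac12\partial_{\xi\xi}+\nu\partial_{nn}+B\partial_n+B_uw_n-J'$. Then $\mathcal Pw_\xi=-1$, so $w_\xi>0$. Moreover,
$$(\mathcal P+B_n)(\ell w_\xi\pm w_n)=\ell B_nw_\xi-\ell\mp f'\le0,$$
so $|w_n|\le\ell w_\xi$. We can therefore write $Bw_n=bw_\xi$ with $|b|\le\lambda\ell$.

Next we double the variable $\xi$, a classical device of Kruzhkov. For $z=\xi-\xi'>0$, the function $F=w(t,\xi,n)-w(t,\xi',n)$ satisfies $|F-z|\le2M$ and
$$F_t+\tfrac12F_{\xi\xi}+\tfrac12F_{\xi'\xi'}+\nu F_{nn}+bF_\xi+b'F_{\xi'}-jF+z=0 ,$$
where $b'$ is the value of $b$ at $\xi'$, and $j\in[1-\lambda,1]$. Let $\alpha=2\lambda\ell+1$, and work on the strip $0\le z\le2M+1$.

The function $\varepsilon(e^{\alpha z}-1)$ is a subsolution, and lies below $F$ on the parabolic boundary, once it is at most $\min\{z,1\}$. For large $C$, the function $z/(1-\lambda)+C(1-e^{-\alpha z})$ is a supersolution, and lies above $F$ on the parabolic boundary. Applying the comparison principle and letting $z\downarrow0$, we get $C_1\le w_\xi\le C_2$ and $|w_n|\le C_2$, uniformly in $\nu$.

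By (\ref{pde}), $w$ is then uniformly $\frac12$-H\"older in time. Along a subsequence $\nu\downarrow0$ it converges locally uniformly, and $w_n$ converges weakly. The limit is strictly increasing in $\xi$, so the set $\{w=c_\pm\}$ is Lebesgue null. Thus the limit solves the equation in (\ref{pde}) on $t>0$ in the sense of distributions, with $\nu=0$ and the original $f,B,J$.

\medskip\noindent\textbf{Proof of (\ref{chain})}

Mollify the limit in $(\xi,n)$, and apply It\^o's formula to the resulting function $w^\varepsilon$. We obtain (\ref{chain}) with $Q=w^\varepsilon_n$ and $Z=w^\varepsilon_\xi$, up to an error in the drift. This error is uniformly bounded, and tends to zero wherever $\widehat G\ne c_\pm$. Take weak limits of $Q$, $Z$ and the error, along a subsequence.

It follows that $\widehat G$ is an It\^o process with $Z\ge C_1$. By the occupation times formula, it spends zero time at $c_\pm$. Hence the limiting error vanishes a.e., and (\ref{chain}) holds.

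\begin{thebibliography}{99}\small

\bibitem{AC} J.-P. Aubin and A. Cellina, \emph{Differential Inclusions}, Springer, 1984.

\bibitem{BCCD} E. Bayraktar, A. Cecchin, A. Cohen and F. Delarue, Finite state mean field games with Wright--Fisher common noise, \emph{J. Math. Pures Appl.} 147 (2021).

\bibitem{BM} C. Bertucci and C. Meynard, Noise through an additional variable for mean field games master equation on finite state space, arXiv:2402.05635.

\bibitem{BFP0} K. Burdzy, D. M. Frankel and A. Pauzner, On the time and direction of stochastic bifurcation, in \emph{Asymptotic Methods in Probability and Statistics}, Elsevier, 1998.

\bibitem{BFP} K. Burdzy, D. M. Frankel and A. Pauzner, Fast equilibrium selection by rational players living in a changing world, \emph{Econometrica} 69 (2001), 163--189.

\bibitem{CDL} R. Carmona, F. Delarue and D. Lacker, Mean field games with common noise, \emph{Ann. Probab.} 44 (2016).

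\bibitem{CCK} V. Chernozhukov, D. Chetverikov and K. Kato, Comparison and anti-concentration bounds for maxima of Gaussian random vectors, \emph{Probab. Theory Related Fields} 162 (2015).

\bibitem{CGM} C. Collot, T.-E. Ghoul and N. Masmoudi, Singularity formation for Burgers' equation with transverse viscosity, \emph{Ann. Sci. \'Ec. Norm. Sup\'er.} 55 (2022).

\bibitem{D} F. Delarue, Restoring uniqueness to mean-field games by randomizing the equilibria, \emph{Stoch. Partial Differ. Equ. Anal. Comput.} 7 (2019).

\bibitem{DW} P. Dupuis and H. Wang, Optimal stopping with random intervention times, \emph{Adv. in Appl. Probab.} 34 (2002).

\bibitem{FLRS} G. Ferrari, J. Lempa, N. Rodosthenous and H. Saarinen, Stationary ergodic mean-field games of constrained singular controls, arXiv:2610.13544.

\bibitem{FT} R. Foguen Tchuendom, Uniqueness for linear-quadratic mean field games with common noise, \emph{Dyn. Games Appl.} 8 (2018).

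\bibitem{FB} D. M. Frankel and K. Burdzy, Shocks and business cycles, \emph{Adv. Theor. Econ.} 5 (2005).

\bibitem{FP} D. M. Frankel and A. Pauzner, Resolving indeterminacy in dynamic settings: the role of shocks, \emph{Quart. J. Econ.} 115 (2000).

\bibitem{GMP} B. Guimaraes, C. Machado and A. E. Pereira, Dynamic coordination with timing frictions: theory and applications, \emph{J. Public Econ. Theory} 22 (2020), 656--697.

\bibitem{HX} Z. He and W. Xiong, Dynamic debt runs, \emph{Rev. Financ. Stud.} 25 (2012).

\bibitem{Kurtz} T. G. Kurtz, Weak and strong solutions of general stochastic models, \emph{Electron. Commun. Probab.} 19 (2014).

\bibitem{LSU} O. A. Ladyzhenskaya, V. A. Solonnikov and N. N. Ural'tseva, \emph{Linear and Quasi-linear Equations of Parabolic Type}, AMS, 1968.

\bibitem{LLW} G. Liang, E. L\"utkebohmert and W. Wei, Funding liquidity, debt tenor structure, and creditor's belief: an exogenous dynamic debt run model, \emph{Math. Financ. Econ.} 9 (2015).

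\bibitem{LW} G. Liang and W. Wei, Optimal switching at Poisson random intervention times, arXiv preprint, September 2013.

\bibitem{MM} A. Matsui and K. Matsuyama, An approach to equilibrium selection, \emph{J. Econom. Theory} 65 (1995).

\bibitem{PDO} \emph{Mean field games with Poisson decision opportunities}, arXiv:2612.33600.

\bibitem{MZ} P.-A. Meyer and W. A. Zheng, Tightness criteria for laws of semimartingales, \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 20 (1984).

\bibitem{Naz} F. Nazarov, On the maximal perimeter of a convex set in $\R^n$ with respect to a Gaussian measure, in \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 1807, Springer, 2003.

\end{thebibliography}

\end{document}
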